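# Approximation Algorithms and Lower Bounds for Maximum Likelihood Factor Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor analysis describes a covariance matrix as a low-rank positive semidefinite matrix plus a nonnegative diagonal matrix. Its likelihood is not concave, and the usual fitting methods promise only a stationary point. We study what can be guaranteed in polynomial time when the fitted model may use somewhat more than $k$ factors.

First, we adapt the uniform+adaptive² sampling scheme of the modified Nyström method. For every positive definite $m\times m$ matrix, our algorithm finds a model with $O(\epsilon^{-1}k\log^2m)$ factors whose likelihood discrepancy is at most $1+\epsilon$ times the $k$-factor optimum, plus $k$. The additive term falls to any $\eta<k$ with $k/\eta$ times as many factors. Second, if an exact $k$-factor model exists, we compute an exact model with at most $2k^2+2k$ factors.

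We also show that with $k\,\mathrm{polylog}(m)$ factors neither error term can be removed, unless NP has randomized quasi-polynomial time algorithms. The minimum number of factors, which is the subject of Frisch's problem, is NP-hard to approximate within any constant.

## 1 Introduction

Factor analysis is a standard tool in psychometrics, econometrics, and machine learning. It replaces an $m\times m$ covariance matrix $A$ by $L+D$, where $L$ is symmetric positive semidefinite (SPSD) of rank $k$ and $D$ is diagonal and nonnegative. The maximum likelihood estimator goes back to Lawley (1940). It is computed by local methods such as quasi-Newton iteration (Jöreskog, 1967), EM (Rubin and Thayer, 1982), and difference-of-convex programming (Khamaru and Mazumder, 2019).

Tunçel, Vavasis and Xu (2022) proved that it is NP-hard to decide whether an exact $k$-factor model exists. It is therefore natural to allow extra factors, and two questions arise. Can a polynomial-time algorithm compete with the best $k$-factor model on every input? Can the least number of factors in an exact model (Frisch, 1934; Ledermann, 1937) be approximated? To our knowledge both questions were open.

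Our starting point is the work of Wang and Zhang (2014) on kernel matrices. They reach a constant-factor approximation by uniform column sampling and sharpen it by two stages of adaptive sampling. They then refit the approximation to the whole matrix, which stops the error from growing with $m$. The matrices in their lower bound are exact factor models, and this suggests trying the same design on factor analysis.

Two changes are needed. The likelihood measures residual variances on a logarithmic scale, so we sample with logarithmic scores. The diagonal is unknown, so our refit is a convex program for $D$.

Our results are as follows.

- We give a polynomial-time algorithm for maximum likelihood factor analysis with a mixed relative and additive error bound. Its number of factors does not depend on coherence or on the condition number.
- We give a deterministic algorithm that finds an exact model with $O(k^2)$ factors whenever one with $k$ factors exists.
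- We prove that the minimum number of factors has no constant-factor approximation unless P = NP.
- We show that both terms of our error bound are necessary when the number of factors is nearly linear in $k$.

Section 2 fixes the notation and Section 3 reviews earlier results. Section 4 presents the sampling algorithm and Section 5 the refit. Section 6 treats exact models and lower bounds. The proofs are in the appendices.

## 2 Notation

Throughout, $A=[a_{ij}]$ is positive definite, $m\ge2$, and $k\ge1$. Logarithms are natural unless a base is shown, and $\log^+x=\log\max(x,1)$.

A *$c$-factor model* is a positive definite matrix $\Sigma=L+D$, with $L$ SPSD of rank at most $c$ and $D$ diagonal and nonnegative. With $g(x)=x-1-\log x$, its *discrepancy* is

$$f(A,\Sigma)=\operatorname{tr}(\Sigma^{-1}A)-\log\det(\Sigma^{-1}A)-m=\sum_j g\big(\lambda_j(\Sigma^{-1}A)\big).$$

This is twice the Kullback–Leibler divergence between $N(0,A)$ and $N(0,\Sigma)$. When $A$ is a sample covariance, minimizing $f$ maximizes the likelihood.

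Let $F_k$ be the infimum of $f(A,\Sigma)$ over $k$-factor models. Let $\operatorname{mr}(A)$ be the least $c$ for which $A$ is itself a $c$-factor model. The best diagonal model is $\operatorname{diag}(A)$, with discrepancy

$$\tau(A)=\sum_i\log a_{ii}-\log\det A .$$

For an index set $S$, let $C$ hold the corresponding columns of $A$ and let $W=A_{SS}$. The *Nyström approximation* is $\tilde A_S=CW^{-1}C^T$. Its residual is the Schur complement $A/S$, padded with zeros. We pad and restrict matrices without comment when the index set is clear.

Let $w_i(S)$ be the $i$-th diagonal entry of the residual. It is zero for $i\in S$, and otherwise

$$w_i(S)=\min\{x^TAx:\ x_i=1,\ \operatorname{supp}(x)\subseteq S\cup\{i\}\}. \tag{1}$$

Hence $w_i(S)$ does not increase as $S$ grows.

In Sections 4 and 5 we count real arithmetic, logarithms, exponentials, and symmetric eigendecompositions as primitives. In Section 6 the input is rational and we count bit operations.

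## 3 Previous Work

### 3.1 Algorithms for Factor Analysis

Minimum trace factor analysis is a convex relaxation of the exact problem (Shapiro, 1982). It recovers the decomposition when the column space of $L$ is incoherent (Saunderson et al., 2012). Bertsimas, Copenhaver and Mazumder (2017) certify optimality for related losses by branch and bound, without a polynomial time bound. Tunçel, Vavasis and Xu (2022) solve the exact problem in polynomial time for each fixed $k$.

The closest approximation guarantees concern the Frobenius norm. Musco, Musco and Woodruff (2021) obtain rank $O(k/\epsilon)$ and additive error $\epsilon\|A\|_F^2$ when the semidefiniteness constraints are dropped. With the constraints they obtain relative error, up to an exponentially small additive term, in time exponential in $k$. Neither result bounds the likelihood.

### 3.2 The Nyström Method and Column Sampling

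Adding the residual diagonal to $\tilde A_S$ gives an $|S|$-factor model, as in sparse Gaussian processes (Snelson and Ghahramani, 2006). More generally,

$$f(A,\tilde A_S+\Sigma')=f(A/S,\Sigma') \tag{2}$$

for every positive definite $\Sigma'$ on the complement of $S$. Indeed, one congruence takes the two arguments on the left to $W\oplus(A/S)$ and $W\oplus\Sigma'$.

Column selection alone is not enough. Consider $(1-\rho)I+\rho\mathbf 1\mathbf 1^T$ with $0<\rho<1$, the building block of the lower bounds of Wang and Zhang (2013, 2014). It has $F_1=0$. After any $c$ columns are selected, every residual correlation equals $\rho/(1+c\rho)$, so

$$\tau(A/S)\ \ge\ g\Big(1+\frac{(m-c-1)\rho}{1+c\rho}\Big).$$

For fixed $c$ this grows linearly in $m$, so a refit is needed here as it is for kernel matrices.

Several of our sampling tools are known. Adaptive sampling is due to Deshpande et al. (2006). Sampling uniformly and discarding the better-fitted half is the method of Mettu and Plaxton (2004). Chierichetti et al. (2017) used such rounds for column selection, together with a maximum-volume argument. Our exchangeability argument is the sampling lemma of Clarkson (1995) and Gärtner and Welzl (2001).

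## 4 A Column Sampling Algorithm for Factor Analysis

The purpose of sampling is to bring each residual variance $w_i(S)$ down to a polynomial multiple of the corresponding diagonal entry of a good model. The refit can then absorb the remaining factor.

The uniform stage achieves this up to a total logarithmic error proportional to $F_k$, apart from a small unknown set of exceptional indices. The first adaptive stage shrinks that error by a factor $O(\epsilon)$. The second finds the exceptional indices that matter.

**Algorithm 1 (Uniform+Adaptive² Factor Analysis).**

*Input:* $A$, $k$, $\epsilon\in(0,1]$, and $\eta>0$. Set

$$\kappa=(k+1)^2,\qquad \theta=(m\kappa)^{-2},\qquad K=14k\log m,\qquad r=\Big\lceil\frac{168K}{\epsilon}\Big(1+\frac K\eta\Big)\Big\rceil,$$

$$c_1=8k(1+\log_2m),\qquad c_2=\lceil k/\epsilon\rceil,\qquad c_3=\lceil20k(1+\log m)/\epsilon\rceil .$$

If $c_1+c_2+c_3+r\ge m$, return $A$.

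1. **Uniform Sampling.** Order the indices uniformly at random. Put $v_i=w_i(\{\text{indices before }i\})$ and define the scores
$$s_i(S)=\log^+\frac{w_i(S)}{\kappa v_i}.$$
Start with $S=\emptyset$ and $N=\{1,\dots,m\}$. While $N\ne\emptyset$:
   - Draw $\lceil\log_2(20m)\rceil$ independent samples $T$, each consisting of $8k$ uniform draws from $N$ with replacement.
   - Add to $S$ the sample that minimizes the $\lceil|N|/2\rceil$-th smallest of the scores $s_i(S\cup T)$, $i\in N$.
   - Delete from $N$ the $\lceil|N|/2\rceil$ indices with the smallest scores.
2. **Adaptive Sampling.** Draw $c_2$ indices independently with probabilities proportional to $s_i(S)$ and add them to $S$. Skip this step if all scores vanish.
3. **Adaptive Sampling.** Repeat the following $c_3$ times. Record $S$. Let $R$ be $A/S$ symmetrically scaled to have unit diagonal, and compute the matrix logarithm $Q=\log(I+\theta R^{-1})$. Add one index $i\notin S$, drawn with probability proportional to $q_{ii}$.
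4. **Refit.** For each recorded $S$, apply Algorithm 2 to $A/S$ to obtain $\Sigma'$. Return the model $\tilde A_S+\Sigma'$ of least discrepancy.

**Theorem 1 (The Uniform+Adaptive² Algorithm for Factor Analysis).** *Let $A$ be positive definite, $\epsilon\in(0,1]$, $\eta>0$, and $p\in(0,1)$. Run Algorithm 1 independently $\lceil\log(1/p)\rceil$ times with parameters $\epsilon/100$ and $\eta/100$, and keep the best output $\Sigma$. Then $\Sigma$ has*

$$O\Big(\frac{k\log m}{\epsilon}\Big(1+\frac{k\log m}{\eta}\Big)\Big)$$

*factors, and with probability at least $1-p$,*

$$f(A,\Sigma)\le(1+\epsilon)F_k+\eta .$$

*Each run takes time polynomial in $m$ and $\log(2+\log\operatorname{cond}(A))$.*

**Remark 1.** The choice $\eta=k$ gives the bound in the abstract, and $\eta=k\log m$ needs only $O(\epsilon^{-1}k\log m)$ factors. We have not optimized the constants, and we make no claim about practical running time.

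**Table 1.** Global guarantees for factor analysis.

| Method | Factors | Guarantee | Time |
|---|---|---|---|
| Minimum trace | $k$ | Exact, for incoherent exact inputs | Polynomial |
| Tunçel et al. | $k$ | Exact, for exact inputs | Polynomial for fixed $k$ |
| Musco et al. | $k$ | $1+\epsilon$ in Frobenius norm | Exponential in $k$ |
| Theorem 1 | $O(\epsilon^{-1}k\log^2m)$ | $(1+\epsilon)F_k+k$, for all inputs | Polynomial |
| Theorem 3 | $2k^2+2k$ | Exact, for exact inputs | Polynomial |

## 5 Computation of the Diagonal Matrix

Let $B=A/S$. For a positive diagonal matrix $D$, let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $D^{-1/2}BD^{-1/2}$, with orthonormal eigenvectors $u_j$. The classical choice of $r$ factors for this diagonal is

$$\Sigma_r(D)=D+D^{1/2}\Big(\sum_{j\le r}\max(\mu_j-1,0)\,u_ju_j^T\Big)D^{1/2}.$$

Its discrepancy is the sum of $g(\mu_j)$ over the indices with $j>r$ or $\mu_j\le1$.

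To choose $D$, we use a surrogate that charges large eigenvalues logarithmically. For $\delta>0$, put

$$h_\delta(x)=\begin{cases}g(x),&x\le1+\delta,\\ g(1+\delta)+\delta\log\dfrac{x}{1+\delta},&x>1+\delta,\end{cases}\qquad J_\delta(D)=\sum_jh_\delta(\mu_j).$$

**Algorithm 2 (The Refit).** For each $\delta=2^j\eta/K$ with $0\le j\le\lceil\log_2(2+\tau(A)/\eta)\rceil$, minimize $J_\delta(D)$ to additive accuracy $\eta$ over the box

$$m^{-13}w_i(S)\le d_i\le2a_{ii}\qquad(i\notin S). \tag{3}$$

Among the resulting matrices $\Sigma_r(D)$, return the one of least discrepancy from $B$.

**Theorem 2.** *The function $J_\delta$ has the following properties.*

1. *It is convex in the variables $\log d_i$.*
2. *If $L+D$ is a $k$-factor model and $D$ satisfies (3), then $J_\delta(D)\le f(B,L+D)+\delta K$.*
3. *If $r\ge2(1+\delta)\delta^{-2}J_\delta(D)$, then $f(B,\Sigma_r(D))\le J_\delta(D)$.*

**Remark 2.** The surrogate is a Huber-type truncation of the discrepancy. It is closely related to relaxed Wyner common information (Sula and Gastpar, 2022), and its convexity follows from a standard majorization argument (see Sra and Hosseini, 2015). Without the sampling stages, our bound for the refit would contain $\log\operatorname{cond}(A)$ alongside $\log m$. That bound is vacuous for matrices with exponentially decaying spectra.

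## 6 Theoretical Analysis of the Number of Factors

### 6.1 Exact Decompositions

The Nyström approximation is exact when the intersection block has the rank of the whole matrix (Kumar et al., 2009; Wang and Zhang, 2014). We apply this principle to a block that avoids the diagonal, as Albert (1944) did. It determines all but $k$ of the remaining diagonal entries. Further columns are then selected to remove the harmful errors.

**Theorem 3.** *A deterministic polynomial-time algorithm, given $A$ with $\operatorname{mr}(A)\le k$, writes $A$ as a factor model with at most $2k^2+2k$ factors. In particular, $\operatorname{mr}(A)$ can be approximated within $O(\sqrt m)$.*

### 6.2 Lower Bounds

**Theorem 4 (Hardness of the Minimum Number of Factors).** *It is NP-hard to approximate $\operatorname{mr}(A)$ within any constant factor. A polynomial-time approximation within $2^{(\log m)^{1/3}}$ would place NP in quasi-polynomial time.*

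An algorithm with a purely relative error bound must return an exact model when $F_k=0$. Running it for $k=1,2,\dots$ would approximate $\operatorname{mr}(A)$. Thus Theorem 4 rules out every such bound with $k\,\mathrm{polylog}(m)$ factors, however large the ratio. The next theorem rules out purely additive bounds.

**Theorem 5 (Hardness of Additive Error).** *Fix constants $\gamma,q\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm returns, for all $A$ and $k$, a model with at most $\gamma k$ factors and*

$$f(A,\Sigma)\le F_k+m^q .$$

*The same holds for $\gamma=\mathrm{polylog}(m)$ unless NP has randomized quasi-polynomial time algorithms.*

## 7 Conclusions and Future Work

We have determined which form of guarantee maximum likelihood factor analysis admits in polynomial time with a nearly linear number of factors. Uniform and adaptive column sampling, followed by a convex refit, attains a mixed relative and additive bound on every positive definite input. Under standard complexity assumptions, neither term suffices alone. We have also shown that Frisch's problem has an $O(\sqrt m)$-approximation but no constant-factor approximation unless P = NP.

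Some quantitative questions remain. For exact models there is a gap between Theorem 4 and the $O(k^2)$ factors of Theorem 3. For inexact inputs we have not obtained a purely relative bound with $\mathrm{poly}(k/\epsilon)$ factors, which our lower bounds do not exclude. We also do not know whether the logarithms in Theorem 1 are needed.

## A Proof of Theorem 1

We analyze one run with parameters $\epsilon,\eta$ and rescale at the end. If the algorithm returns $A$, there is nothing to prove. Otherwise $k<m$ and $\eta>1/m$, and $S$ never contains all indices.

### A.1 Key Lemmas

We use three inequalities:

$$f(X+P,Y+P)\le f(X,Y)\qquad\text{for }P\succeq0, \tag{4}$$

$$f(X,Y')\le f(X,Y)+\log\det Y'-\log\det Y\qquad\text{for }Y'\succeq Y, \tag{5}$$

$$f(X/S,D)\le f(X,D)\qquad\text{for positive diagonal }D. \tag{6}$$

Inequality (4) is data processing under the addition of independent Gaussian noise. Inequality (5) holds because the trace term does not increase. For (6), use $\det X=\det X_{SS}\det(X/S)$ and the fact that taking a Schur complement does not increase diagonal entries. These give $f(X,D)\ge f(X_{SS},D)+f(X/S,D)$.

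**Lemma 6.** *There is a decomposition $A=L+\Psi$ with $L$ SPSD of rank at most $k$, $\Psi$ positive definite, and $\tau(\Psi)\le F_k+\eta$. For every $S$, the matrix $A/S-\Psi/S$ is SPSD of rank at most $k$.*

*Proof.* Take a $k$-factor model $\Sigma$ with $f(A,\Sigma)<F_k+\eta$. By continuity we may assume that its diagonal part $D$ is positive. Then $P=D^{-1}-\Sigma^{-1}$ is SPSD of rank at most $k$.

Put $\Psi=(A^{-1}+P)^{-1}$. Since $f(X,Y)=f(Y^{-1},X^{-1})$, inequality (4) gives

$$\tau(\Psi)\le f(\Psi,D)=f(\Sigma^{-1}+P,\,A^{-1}+P)\le f(A,\Sigma).$$

The inverse of a Schur complement is a principal submatrix of the inverse. Hence $(\Psi/S)^{-1}-(A/S)^{-1}$ is a principal submatrix of $P$. Inversion reverses the semidefinite order and preserves the rank of a difference. This proves the last claim, and $S=\emptyset$ gives the claim about $L$. ∎

Fix this decomposition. Write $F=\tau(\Psi)$, and let $\psi_i$ be the diagonal entries of $\Psi$. We say that $S$ *explains* $i$ if $w_i(S)\le\kappa\psi_i$. Every superset of $S$ then explains $i$ as well.

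**Lemma 7.** *Every index set $T$ has a subset of size at most $k$ that explains all of $T$. Consequently, in an exchangeable sequence of $j$ indices, the last is unexplained by the others with probability at most $k/j$.*

*Proof.* Write $L=YY^T$, where $Y$ has $k$ columns. Let $y_i$ be the $i$-th row of $Y$ divided by $\sqrt{\psi_i}$. Among $\{y_i:i\in T\}$, choose a basis of their span with maximum volume, indexed by $T_0$.

For $i\in T\setminus T_0$, Cramer's rule gives $y_i=\sum_{l\in T_0}\beta_ly_l$ with $|\beta_l|\le1$. The vector $x=e_i-\sum_l\beta_l\sqrt{\psi_i/\psi_l}\,e_l$ satisfies $Y^Tx=0$. By (1),

$$w_i(T_0)\le x^T\Psi x\le\Big(\sum_l|x_l|\sqrt{\psi_l}\Big)^2\le(k+1)^2\psi_i .$$

Indices in $T_0$ are explained trivially.

It follows that at most $k$ positions of any sequence hold an index that the other positions do not explain. Exchangeability gives the probability bound. ∎

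Let $H$ be the set of indices that are not explained by their predecessors in the random order. Lemma 7 gives

$$\mathbb E|H|\le k(1+\log m). \tag{7}$$

Let $S_1$ and $S_2$ be the selected sets after Steps 1 and 2.

**Lemma 8 (Uniform Sampling).** *For every ordering, $\sum_is_i(S_1)\le4F$ with probability at least $19/20$.*

*Proof.* Put $z_i=\log^+(\psi_i/v_i)$. Define $v_i'$ as $v_i$, with $\Psi$ in place of $A$. By (1), $v_i'\le\min(v_i,\psi_i)$. The $v_i'$ are the Cholesky pivots of $\Psi$, so their product is $\det\Psi$. Therefore

$$\sum_iz_i\le\sum_i\log(\psi_i/v_i')=F .$$

If $S$ explains $i$, then $s_i(S)\le z_i$. For $0\le x<m$, let $z(x)$ be the $(\lfloor x\rfloor+1)$-th largest of the $z_i$.

Consider a round with $|N|=n$. By Lemma 7, one sample leaves at most $n/8$ indices of $N$ unexplained in expectation. With probability at least $1/2$ it leaves at most $n/4$. In addition, at most $n/4$ indices have $z_i>z(n/4)$. For such a sample, at least $\lceil n/2\rceil$ indices of $N$ have score at most $z(n/4)$.

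Thus, except with probability $1/(20m)$, every index deleted in this round has score at most $z(n/4)$. There are at most $1+\log_2m\le m$ rounds, and scores never increase. Let $n_0>n_1>\cdots$ be the successive sizes of $N$. With probability at least $19/20$,

$$\sum_is_i(S_1)\le\sum_t(n_t-n_{t+1})\,z(n_t/4)\le\int_0^mz(x/4)\,dx\le4F .\qquad∎$$

Define a diagonal matrix $D_1$ whose $i$-th entry is $\psi_i$ for $i\in H$ and $\max\{\psi_i,\ w_i(S_2)/\kappa^2\}$ for $i\notin H$. Put

$$\alpha=\sum_{i\notin H}\log^+\frac{w_i(S_2)}{\kappa^2\psi_i}.$$

By (5) and (6),

$$f(\Psi/S,D_1)\le F+\alpha\qquad\text{for every }S. \tag{8}$$

**Lemma 9 (First Adaptive Stage).** *Given the event of Lemma 8, $\alpha\le40\epsilon F$ with probability at least $9/10$.*

*Proof.* An index explained by the new sample contributes zero to $\alpha$. Any other index $i\notin H$ contributes at most $s_i(S_1)$, because $v_i\le\kappa\psi_i$. Apply Lemma 7 to the sample followed by one further independent draw. This gives

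$$\mathbb E\alpha\le\frac{k}{c_2+1}\sum_is_i(S_1)\le4\epsilon F .$$

Markov's inequality finishes the proof. ∎

Put $\Gamma=F+\alpha+1/m$. For a recorded set $S$, let $E=H\setminus S$, let $O$ be the complement of $S\cup H$, and let $\Delta=\operatorname{diag}(A/S)$. Then $\Delta\preceq\kappa^2D_1$ on $O$. Call $S$ *good* if $\sum_{i\in E}q_{ii}\le\epsilon\Gamma$. We will use the identity

$$Q=\int_0^\theta(R+tI)^{-1}\,dt . \tag{9}$$

**Lemma 10 (Second Adaptive Stage).** *With probability at least $9/10$, some recorded set is good.*

*Proof.* We first bound the sampling weight on $O$. The variational formula for Schur complements gives $(R+tI)/E\succeq R/E+tI$. Hence $[(R+tI)^{-1}]_{OO}\preceq(R/E+tI)^{-1}$.

Write $A'=A/(S\cup H)$ and $\Psi'=\Psi/(S\cup H)$, so that $A'\succeq\Psi'$. Integrating in (9), we obtain

$$\sum_{i\in O}q_{ii}\le\log\frac{\det(A'+\theta\Delta)}{\det A'}\le\log\frac{\det(\Psi'+\theta\kappa^2D_1)}{\det\Psi'} .$$

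For $\lambda,x>0$ we have $\log(1+x/\lambda)\le g(\lambda)+x$, since $\log(\lambda+x)\le\lambda+x-1$. Apply this to the eigenvalues of $D_1^{-1}\Psi'$ with $x=\theta\kappa^2=m^{-2}$. By (8), $\sum_{i\in O}q_{ii}\le\Gamma$.

Consequently, whenever $S$ is not good, the next index belongs to $H$ with conditional probability at least $\epsilon/(1+\epsilon)\ge\epsilon/2$. At most $|H|$ draws can belong to $H$. By (7), the expected number of recorded sets that are not good is at most $2k(1+\log m)/\epsilon\le c_3/10$. The claim follows from Markov's inequality. ∎

**Lemma 11.** *If $S$ is good, then $B=A/S$ has a $k$-factor model with diagonal part in the box (3) and discrepancy at most $F+\alpha+\epsilon\Gamma$.*

*Proof.* Let $L'=B-\Psi/S$ and $\Sigma_1=L'+D_1$. By Lemma 6 this is a $k$-factor model. By (4) and (8), $f(B,\Sigma_1)\le F+\alpha$. It remains to raise its diagonal part on $E$.

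An SPSD matrix of order at most $m$ is bounded above by $m$ times its diagonal. Hence $\Psi/S\preceq mD_1$, which gives $B\preceq m\Sigma_1$. For the same reason, $B_{OO}\preceq m\kappa^2D_1$ on $O$. Writing $\|x\|_X^2=x^TXx$, we obtain for every $x$

$$\|x_E\|_B\le\|x\|_B+\|x_O\|_B\le\sqrt m\,(1+\kappa)\,\|x\|_{\Sigma_1}.$$

Minimizing over $x_O$ shows that $\Sigma_1/O\succeq B_{EE}/\nu$, where $\nu=m(1+\kappa)^2$.

Put $\Sigma_2=\Sigma_1+(\theta/\nu)\Delta_{EE}$. Then

$$\log\frac{\det\Sigma_2}{\det\Sigma_1}=\log\frac{\det\big(\Sigma_1/O+(\theta/\nu)\Delta_{EE}\big)}{\det(\Sigma_1/O)}\le\log\det\big(I+\theta(R_{EE})^{-1}\big)\le\sum_{i\in E}q_{ii}.$$

The last step uses (9) and $(R_{EE}+tI)^{-1}\preceq[(R+tI)^{-1}]_{EE}$. Since $S$ is good, (5) gives the required bound on $f(B,\Sigma_2)$.

Each entry of the diagonal part of $\Sigma_2$ lies between $(\theta/\nu)w_i(S)$ and $2a_{ii}$. Finally, $\kappa\le m^2$ gives $\nu/\theta=m^3\kappa^2(1+\kappa)^2\le4m^{11}\le m^{13}$. ∎

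### A.2 Proof of the Theorem

By Lemmas 8–10, with probability at least $3/4$ we have $\alpha\le40\epsilon F$ and some recorded $S$ is good. In that event $\Gamma\le41F+\eta$.

Since $F\le\tau(A)+\eta$, Algorithm 2 tries a value of $\delta$ with

$$\epsilon F+\eta\le\delta K\le2(\epsilon F+\eta).$$

By Lemma 11 and Theorem 2(2), the diagonal $D$ computed for this $S$ and $\delta$ satisfies

$$J_\delta(D)\le F+\alpha+\epsilon\Gamma+\delta K+\eta\le(1+83\epsilon)F+4\eta .$$

The right side is at most $84\delta K/\epsilon$, and $1/\delta\le K/\eta$. Therefore

$$2(1+\delta)\delta^{-2}J_\delta(D)\le\frac{168K}{\epsilon}\Big(1+\frac K\eta\Big)\le r .$$

Theorem 2(3) and identity (2) now bound the output discrepancy by

$$(1+83\epsilon)F+4\eta\le(1+83\epsilon)F_k+88\eta .$$

The output has at most $c_1+c_2+c_3+r$ factors. Dividing both parameters by $100$ gives the stated bounds. The probability that all $\lceil\log(1/p)\rceil$ runs fail is at most $p$.

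The sampling steps use polynomially many matrix operations. For the refit, set $x_i=-\log d_i$. The $i$-th partial derivative of $J_\delta$ is

$$\sum_j\min(\mu_j-1,\delta)\,(u_j)_i^2,$$

which has absolute value at most $\max(1,\delta)$. In these variables the box (3) has side lengths between $\log2$ and $O(\log m+\log\operatorname{cond}(A))$. Also $\tau(A)\le m\log\operatorname{cond}(A)$. By Theorem 2(1), the ellipsoid method solves all the required programs within the stated time. ∎

## B Proof of Theorem 2

**Part 1.** Put $x_i=-\log d_i$, and let $\ell(x)$ be the decreasingly ordered vector of the $\log\mu_j$. The $\mu_j$ are also the eigenvalues of $B^{1/2}D^{-1}B^{1/2}$. Passing to the $j$-th exterior power gives

$$\sum_{l\le j}\ell_l(x)=\max_{\|y\|=1}\ \log\sum_{|T|=j}\exp\Big(\sum_{i\in T}x_i\Big)\big((\wedge^jB^{1/2})y\big)_T^2 .$$

This is a maximum of log-sum-exp functions, so it is convex. The sum of all coordinates of $\ell(x)$ is affine in $x$. Hence $\ell((x+x')/2)$ is majorized by $(\ell(x)+\ell(x'))/2$.

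The function $\phi(t)=h_\delta(e^t)$ is convex, because its derivative is $\min(e^t-1,\delta)$. Karamata's inequality and the convexity of $\phi$ give

$$\sum_j\phi\Big(\ell_j\big(\tfrac{x+x'}2\big)\Big)\le\sum_j\phi\Big(\tfrac{\ell_j(x)+\ell_j(x')}2\Big)\le\tfrac12\sum_j\phi(\ell_j(x))+\tfrac12\sum_j\phi(\ell_j(x')).$$

Continuity then gives convexity.

**Part 2.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $(L+D)^{-1}B$. The matrix $D^{-1}-(L+D)^{-1}$ is SPSD of rank at most $k$, so Weyl's inequalities give $\mu_{j+k}\le\lambda_j\le\mu_j$.

Split $g(x)$ into the nonincreasing function $g(\min(x,1))$ and the nondecreasing function $g(\max(x,1))$. This gives

$$f(B,L+D)\ge\sum_{\mu_j\le1}g(\mu_j)+\sum_{j>k,\ \mu_j>1}g(\mu_j).$$

For these indices we use $h_\delta\le g$. At most $k$ indices remain, and each has $1<\mu_j\le\operatorname{tr}(D^{-1}B)\le m^{14}$ by (3). Since $\phi(0)=0$ and $\phi'\le\delta$, each contributes at most $14\delta\log m$ to $J_\delta(D)$.

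**Part 3.** We have

$$g(1+\delta)=\int_0^\delta\frac t{1+t}\,dt\ge\frac{\delta^2}{2(1+\delta)}.$$

Thus at most $r$ eigenvalues exceed $1+\delta$, and $\Sigma_r(D)$ fits all of them exactly. Every other eigenvalue contributes at most $g(\mu_j)=h_\delta(\mu_j)$ to the discrepancy. ∎

## C Proof of Theorem 3

Let $A=L+D^*$ be a $k$-factor model, with $L=YY^T$.

**Estimating the diagonal.** Grow disjoint index sets $U$ and $V$, one pair at a time, while keeping $A_{UV}$ nonsingular. Stop when no pair extends them. Since $A_{UV}=L_{UV}$, their common size $n$ is at most $k$.

Let $O$ be the complement of $U\cup V$. For $i\in O$, put

$$\hat d_i=\max\{0,\ a_{ii}-A_{iV}A_{UV}^{-1}A_{Ui}\}.$$

The matrix $L_{OO}-L_{OV}L_{UV}^{-1}L_{UO}$ has rank at most $k-n$. It is diagonal, because a nonzero off-diagonal entry would extend $(U,V)$. Hence $\hat d_i=d_i^*$ for all but at most $k-n$ indices of $O$. Call those indices *wrong*.

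**Restoring semidefiniteness.** Start with $S=U\cup V$. While $A/S-\hat D$ is not SPSD, find an inclusion-minimal set $T$ on which its principal submatrix is not SPSD, and add $T$ to $S$. Such a set is found by deleting indices one at a time.

For every $S$, with complement $\bar S$,

$$A/S-D^*=Y_{\bar S}\big(I-Y_S^TA_{SS}^{-1}Y_S\big)Y_{\bar S}^T .$$

This matrix is SPSD of rank at most $k$, because $A_{SS}\succeq Y_SY_S^T$. Therefore each $T$ contains a wrong index, and there are at most $k-n$ rounds.

The same identity shows that $A/S-\hat D$ has rank at most $2k$. By minimality, all proper principal minors on $T$ are nonnegative, so the determinant on $T$ is negative. Hence $|T|\le2k$, and at termination

$$|S|\le2n+2k(k-n)\le2k^2 .$$

The decomposition $A=\big[\tilde A_S+(A/S-\hat D)\big]+\hat D$ has at most $2k^2+2k$ factors. All steps are rational linear algebra on matrices of polynomial bit length, and none requires knowing $k$. The number of factors is also at most $m$, so the ratio is at most $\min(2k+2,\,m/k)=O(\sqrt m)$. ∎

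## D Proofs of Theorems 4 and 5

### D.1 Key Lemmas

We use two known hardness results.

**Lemma 12 (Arora et al., 1997; see also Amaldi and Kann, 1998).** *For an integer linear system of size $N$, let $u$ be the least number of equations violated by a real vector. Approximating $u$ within any constant factor is NP-hard. For any constant $0<a<1/2$, a polynomial-time approximation within $2^{(\log N)^a}$ would place NP in quasi-polynomial time.*

**Lemma 13 (Bhattiprolu and Lee, 2024).** *Let $\gamma\ge1$ be constant. Given an integer matrix $M$ and an integer $k$, it is NP-hard under randomized reductions to distinguish the following cases:*

- *The kernel of $M$ contains a nonzero vector with at most $k$ nonzero entries.*
- *Every nonzero kernel vector has more than $\gamma k$ nonzero entries.*

*For polylogarithmic $\gamma$, the same holds under randomized quasi-polynomial time reductions.*

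The next lemma connects linear systems with exact factor models.

**Lemma 14.** *Let $Mx=b$ be an integer system with $m$ equations and $n$ unknowns, and let $u$ be its least number of violated equations. One can compute in polynomial time a number $t$ such that*

$$A=I+MM^T-bb^T/t$$

*is positive definite and $|\operatorname{mr}(A)-u|\le n+1$.*

*Proof.* Apply Cramer's rule to a largest consistent subsystem. This shows that some optimal $x$ has bit length bounded by a fixed polynomial in the input size. We can therefore choose $t$ of polynomial bit length with

$$t>\|b\|^2\qquad\text{and}\qquad t\ge\|x\|^2+\|b-Mx\|^2 .$$

The first inequality makes $A$ positive definite.

Let $P$ be the diagonal projector onto the $u$ violated equations. Put $Z=[M,\,P]$ and $z=(x,\ b-Mx)$. Then $b=Zz$, and

$$A-(I-P)=Z\,(I-zz^T/t)\,Z^T$$

is SPSD of rank at most $n+u$. Thus $\operatorname{mr}(A)\le u+n$.

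Conversely, suppose that $A=L+D$ is a $c$-factor model, and put $G=MM^T-bb^T/t$. The diagonal matrix $I-D=L-G$ has rank at most $c+n+1$. Hence the set $T=\{i:d_i=1\}$ omits at most $c+n+1$ indices.

On this set $G_{TT}=L_{TT}\succeq0$. If $y$ is supported on $T$ and $M^Ty=0$, then $-(b^Ty)^2/t\ge0$, so $b^Ty=0$. By the Fredholm alternative, the equations in $T$ are consistent. Thus $u\le c+n+1$. ∎

### D.2 Proof of Theorem 4

Take a system with $n$ unknowns and optimum $u$. Consistency can be tested directly, so assume $u\ge1$. Repeat each equation $n+1$ times and apply Lemma 14. The resulting matrix has polynomial size and satisfies

$$(n+1)(u-1)\le\operatorname{mr}(A)\le(n+1)(u+1).$$

If $\operatorname{mr}(A)\le\hat c\le\gamma\operatorname{mr}(A)$, then

$$u\le\frac{\hat c}{n+1}+1\le3\gamma u .$$

Both claims follow from Lemma 12, with $a=0.4$ for the second. ∎

### D.3 Proof of Theorem 5

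The reduction uses the relation between sparse null vectors and unbounded likelihood, which Robertson and Symons (2007) studied for singular sample covariances.

Take an instance $(M,k)$ of Lemma 13 with $m$ columns and gap $2\gamma$. Put

$$A=M^TM+tI,\qquad\beta=\operatorname{tr}(M^TM)+2,$$

where $t\in(0,1)$ is chosen below. Define

$$\Lambda(\Sigma)=f(A,\Sigma)+\log\det A=\operatorname{tr}(\Sigma^{-1}A)+\log\det\Sigma-m .$$

**A sparse kernel vector exists.** Scale it so that $x_i=\|x\|_\infty=1$ for some $i$, and let $S=\operatorname{supp}(x)\setminus\{i\}$. By (1), $w_i(S)\le x^TAx\le mt$. The model $\Sigma=\tilde A_S+\operatorname{diag}(A/S)$ has fewer than $k$ factors. By (2),

$$\Lambda(\Sigma)=\log\det A_{SS}+\sum_{j\notin S}\log w_j(S)\le m\log\beta+\log(mt). \tag{10}$$

**No sparse kernel vector exists.** Let $\Sigma=YY^T+D$ have $c\le\gamma k$ factors. Let $\sigma$ be its least eigenvalue, with unit eigenvector $x$.

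Consider the vectors $y$ supported in $\operatorname{supp}(x)$ that satisfy

$$x_iy_i\ge0\ \text{ for all }i,\qquad Y^Ty=Y^Tx,\qquad\|y\|_1=\|x\|_1 .$$

They form a nonempty polytope defined by sign constraints and $c+1$ linear equations. A vertex $y$ minimizing $\sum_i\sqrt{d_i}\,|y_i|$ has at most $c+1\le2\gamma k$ nonzero entries. It satisfies $\|y\|^2\ge1/m$ and

$$y^T\Sigma y\le\|Y^Tx\|^2+\Big(\sum_i\sqrt{d_i}\,|x_i|\Big)^2\le m\sigma .$$

The columns of $M$ in the support of $y$ are independent. Their Gram matrix is integral, so its determinant is at least $1$, and its eigenvalues are at most $\beta$. Hence $y^TAy\ge\beta^{-m}/m$.

Since $\operatorname{tr}(\Sigma^{-1}A)\ge y^TAy/y^T\Sigma y$, we obtain

$$\Lambda(\Sigma)\ge\frac{\beta^{-m}}{m^2\sigma}+m\log\sigma-m\ge-m^2\log\beta-3m\log m, \tag{11}$$

where the last step minimizes over $\sigma>0$.

The bound (11) does not depend on $t$. We can therefore choose $t$ of polynomial bit length so that the right side of (10) is smaller than that of (11) by more than $m^q+1$. Evaluating $\Lambda$ to constant accuracy on the output of the supposed algorithm then distinguishes the two cases of Lemma 13. ∎
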